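# Regret and the Range of Profits in the Newsvendor Model with Moment Information

Claude

*Autonomous unpublished manuscript*

A newsvendor who knows only some moments of demand can maximize her worst-case profit or minimize her maximum regret. The second criterion is usually recommended because the first is considered too conservative. We show that the two cannot be far apart. We assume that orders are uncapacitated, that the mean is known, and that the other known moments satisfy a Chebyshev sign condition. The condition covers any number of consecutive power moments, fractional moments, any single convex measure of dispersion, and variance together with semivariance. We prove that, for every order quantity, the gap between the maximax profit and the worst-case profit is at most $3+2\sqrt2\approx5.83$ times the maximum regret. Hence, the minimax regret is at least 17% of the difference between the maximax and maximin profits, and every maximin order is within a factor $3+2\sqrt2$ of minimax regret. The constant does not depend on the costs, the support, or the number and values of the moments, and it is the best possible for this class. The inequality fails, with any constant, once symmetry or unimodality is added to the moments.

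*Subject classifications:* newsvendor model; minimax regret; distributionally robust optimization; moment problems; Chebyshev systems; value of information.

## 1. Introduction

Inventory decisions often rest on a few summary statistics of demand. A firm in this position must choose a decision criterion before it can choose an order. The maximin criterion protects the worst-case profit, and it sometimes does so by ordering nothing. The minimax regret criterion (Savage 1951) also accounts for missed opportunities, but it leads to a harder problem. How much regret does a firm accept by using the simpler criterion? And how much of the uncertainty about its profit can any order remove?

Perakis and Roels (2008) introduced a quantity that makes the second question precise. They divided the minimax regret $\rho^*$ by the difference $\Delta$ between the maximax and maximin profits, and plotted this *relative regret* for three kinds of information. For symmetric unimodal demand, the curve falls to zero. For a known mean, or a known mean and variance, it does not, and in the latter case it settles near 30%. They also observed numerically that the maximin order of Scarf (1958) has moderate regret. In this paper, we ask whether additional moments can drive the relative regret to zero, as shape information does. They cannot, and the answer also explains the performance of Scarf's order.

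The two criteria have mostly been studied one information set at a time. Maximin orders have been analyzed when the mean is known together with the variance (Scarf 1958, Gallego and Moon 1993), the mean absolute deviation (Ben-Tal and Hochman 1976), the variance and semivariance (Natarajan et al. 2018), a moment of real order (Das et al. 2021, Guo et al. 2022), or a convex dispersion measure (Kleer et al. 2024). Regret has been analyzed for a known mean and variance or a known mean and support (Yue et al. 2006, Roels 2006, Perakis and Roels 2008, Zhu et al. 2013). Cristi et al. (2026) constructed distributions that share all their moments but have very different optimal orders and profits. We are not aware of an earlier comparison of the two criteria that is uniform over moment information.

Regret has also been studied over Wasserstein balls (Chen and Xie 2021, Fiechtner and Blanchet 2025). In that setting, Nietert and Kuhn (2026) identified conditions under which worst-case optimization attains the minimax rate of regret in linear regression. Fiechtner and Blanchet showed that, for smooth losses with a unique nominal optimizer, the minimax regret has no first-order term in the radius. Moment information behaves differently, because the regret stays of the same order as the uncertainty in profit however small both become.

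Our tools come from the Markov–Krein theory of canonical representations (Karlin and Studden 1966, Krein and Nudelman 1977). Extremal distributions with few atoms have long been used to bound stop-loss premiums (Jansen et al. 1986). Counting the sign changes of integrated distribution functions (Karlin and Novikoff 1963) and smoothing weak Chebyshev systems with a normal kernel (e.g., Jones and Karlovitz 1970) are also classical. We use these tools to turn a profit gap between two distributions into regret under a third.

Our contributions are as follows. The first three assume uncapacitated orders and the Chebyshev information defined in §2.4, which includes the mean.

(1) We show that the maximum regret of every order is within a factor $3+2\sqrt2$ of the gap between the maximax profit and the worst-case profit of that order.

(2) We deduce that $\rho^*/\Delta\ge 3-2\sqrt2$ and that the maximum regret of every maximin order is at most $(3+2\sqrt2)\rho^*$.

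(3) We show that these constants are sharp, already for a known mean and a bounded support.

(4) We show that, for any number of power moments, adding symmetry or unimodality can make the relative regret arbitrarily small. Adding symmetry also removes the guarantee for the maximin order.

Section 2 defines the criteria and the information. Section 3 presents the two ingredients of the argument, and §4 derives the bounds. In §5, we contrast moment and shape information, and §6 concludes. All proofs are in the appendix.

## 2. Decision Criteria and Demand Information

### 2.1. The Newsvendor Model

We use the normalization of Perakis and Roels (2008). Demand $D$ has cumulative distribution function (c.d.f.) $F$, and $1-\beta\in(0,1)$ is the profit margin. The expected profit from ordering $y$ is

$$\Pi_F(y)=E_F[\min\{y,D\}]-\beta y=(1-\beta)y-\Phi_F(y),\qquad \Phi_F(y)\doteq E_F[(y-D)^+].$$

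When the mean is known, a goodwill cost changes the normalized profit only by a constant, which we omit. The function $\Phi_F$ is convex, and its subgradients at $x$ form the interval $[F(x-),F(x)]$.

The firm knows only that $F$ belongs to a nonempty set $\mathcal D$. Orders range over $\mathbb R$. For nonnegative demand, this is equivalent to requiring $y\ge0$, because ordering zero dominates every negative order.

### 2.2. The Maximin Criterion and the Range of Profits

The *profit range* of an order $y$ is the gap between the maximax profit and the worst-case profit of $y$:

$$\Delta(y)\doteq\sup_{F,G\in\mathcal D}\ \sup_z\ \{\Pi_G(z)-\Pi_F(y)\}.\tag{1}$$

A *maximin order* maximizes $\inf_{F\in\mathcal D}\Pi_F(y)$, or equivalently minimizes $\Delta(y)$. The number $\Delta\doteq\inf_y\Delta(y)$ is the maximax profit minus the maximin profit.

### 2.3. The Minimax Regret Criterion

The maximum regret of $y$ and the minimax regret are

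$$\rho(y)\doteq\sup_{F\in\mathcal D}\ \sup_z\ \{\Pi_F(z)-\Pi_F(y)\},\qquad \rho^*\doteq\inf_y\rho(y).\tag{2}$$

In (2), the benchmark $z$ and the order $y$ face the same distribution. In (1), they may face different ones. Therefore, $\rho(y)\le\Delta(y)$, and our question is whether a reverse inequality holds. Both quantities are finite when demand is nonnegative with known mean. Otherwise, our inequalities are understood in $[0,\infty]$.

### 2.4. Chebyshev Information

Let $\Omega$ be an interval, bounded or not, and let $n\ge1$. Let $u_0(x)=1$, $u_1(x)=x$, and $u_2,\dots,u_n$ be linearly independent functions on $\Omega$. We consider

$$\mathcal D=\Big\{F\text{ on }\Omega:\ \int u_i\,dF=q_i,\quad i=0,\dots,n\Big\},$$

where $q_0=1$ and $q_1=\mu$. The functions may have kinks. Precisely, on each compact interval $[A,B]\subset\Omega$, we assume that $u_i(x)$ is an affine function plus $\int_{(A,B)}(x-s)^+\,u_i''(ds)$, where $u_i''$ is a finite signed measure on $(A,B)$.

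A signed measure has *at most $k$ sign changes* if its domain can be partitioned into at most $k+1$ intervals, single points allowed, on each of which the measure is nonnegative or nonpositive.

**DEFINITION 1.** The set $\mathcal D$ is given by *Chebyshev information* if $n=1$, or if every linear combination of $u_2'',\dots,u_n''$ has at most $n-2$ sign changes.

The definition covers the mean and support, alone or together with any one of the following:

- The power moments of orders $2,\dots,n$. The second derivatives span the polynomials of degree at most $n-2$.
- Finitely many moments $E[D^\alpha]$ of real orders, and possibly $E[\log D]$, on $\Omega\subset(0,\infty)$. This follows from Descartes' rule of signs. Zero may be included in $\Omega$ if the logarithm is absent and all the additional orders exceed one.
- One convex dispersion measure with the regularity above, such as $E|D-\mu|^\alpha$ for $\alpha\ge1$.
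- The upper and lower semivariances, or equivalently the variance and one semivariance.
- The expected sales $E[\min\{k_j,D\}]$ at finitely many stock levels $k_j$. Here, the second derivatives are point masses.

Arbitrary combinations of these items need not satisfy the definition. Variance together with mean absolute deviation is one exception.

## 3. Methodology

We do not solve the minimax regret problem. Instead, we start from two distributions that produce a large value in (1), and we show that $\mathcal D$ must contain a distribution that produces a large value in (2). The following proposition supplies that distribution.

**PROPOSITION 1.** *Suppose that $\mathcal D$ is given by Chebyshev information. Let $F,G\in\mathcal D$ have finite support, and let $\Lambda$ be an affine function with slope $\theta$ such that $\Lambda\le\Phi_F$ on $\mathbb R$. If $\Lambda(x)>\Phi_G(x)$, then some $H\in\mathcal D$ satisfies $H(x-)\le\theta\le H(x)$.*

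To interpret the proposition, consider a product with profit margin $\theta$. The hypothesis says that the order $x$ earns more under $G$ than any order can earn under $F$. The conclusion says that $x$ is then exactly optimal for some admissible distribution.

The margin $\theta$ need not be the firm's own margin. Because $\theta$ is a subgradient of $\Phi_H$ at $x$, every order $y$ satisfies

$$\rho(y)\ \ge\ \Pi_H(x)-\Pi_H(y)\ \ge\ \big(\theta-(1-\beta)\big)(y-x).\tag{3}$$

We apply (3) to two families of lines that lie below mixtures of $\Phi_F$ and $\Phi_G$. After rescaling, the resulting lower bounds depend on only three parameters, whatever the number of moments. The next lemma compares the best of these bounds with the profit gap.

**LEMMA 1.** *Let $m\in(0,1)$ and $p,b\in[0,1]$. Let $R$ be the maximum of $(z-p)(w-b)$ over all $(z,w)\in[0,1]^2$ such that $zw=m$ or $(1-z)(1-w)=1-m$. Then*

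$$m(1-p)(1-b)+(1-m)pb\ \le\ (3+2\sqrt2)\,R.$$

The two arcs in the lemma are Markov's tail bounds for a demand on $[0,1]$ with mean $m$. The parameter $p$ plays the role of the order, and $b$ that of the cost ratio. In this sense, every problem with Chebyshev information contains a rescaled problem in which only the mean and the range are known.

## 4. Derivation of the Regret Bounds

**Arbitrary Orders.** Our main result holds for each order quantity separately.

**THEOREM 1.** *If $\mathcal D$ is given by Chebyshev information, then for every $\beta\in(0,1)$ and every order $y$,*

$$\rho(y)\ \le\ \Delta(y)\ \le\ (3+2\sqrt2)\,\rho(y).$$

The theorem requires no Slater condition and no bound on the support. The function $\Delta(y)$ depends only on the largest and smallest expected sales at each stock level. These two classical moment bounds therefore determine the whole regret function up to a constant factor.

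**The Relative Regret.** Minimizing over $y$ answers the question raised in §1.

**COROLLARY 1.** *Under Chebyshev information, $(3-2\sqrt2)\,\Delta\le\rho^*\le\Delta$.*

Additional moments can make $\rho^*$ small, but only by making $\Delta$ small as well. For nonnegative demand with mean $\mu$ and variance $\sigma^2$, for example,

$$\Delta=\min\Big\{(1-\beta)\mu,\ \sigma\sqrt{\beta(1-\beta)}\Big\}$$

(Perakis and Roels 2008, §5). The minimax regret, which their Theorem 8 characterizes implicitly, lies between 17% and 100% of this expression for all parameter values.

**The Maximin Order.** A *Hurwicz order* with optimism index $\alpha$ maximizes

$$\alpha\sup_{F\in\mathcal D}\Pi_F(y)+(1-\alpha)\inf_{F\in\mathcal D}\Pi_F(y).$$

The maximin order corresponds to $\alpha=0$.

**COROLLARY 2.** *Under Chebyshev information, every maximin order $y^\circ$ satisfies*

$$\rho(y^\circ)\le(3+2\sqrt2)\,\rho^*.$$

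*More generally, every Hurwicz order with index $\alpha\in[0,1)$ has maximum regret at most $(3+2\sqrt2)\rho^*/(1-\alpha)$.*

Scarf's rule thus has a regret guarantee, as do its counterparts for all the information sets listed in §2.4. The guarantee holds even when the rule orders nothing. In that case, with nonnegative demand, every other order also has a maximum regret of at least 17% of the maximax profit.

**Mean and Range.** The constant is attained with a known mean and a bounded support.

**THEOREM 2.** *Let $\mathcal D$ consist of all distributions on $[0,1]$ with mean $1/2$. If $\beta=1/2$, then $\Delta=1/4$ and $\rho^*=(3-2\sqrt2)/4$. If $\beta>1/2$, then zero is the unique maximin order, and $\rho(0)/\rho^*\to3+2\sqrt2$ as $\beta\downarrow1/2$.*

Hence, the constant cannot be improved in Theorem 1, in Corollary 1, or in the maximin bound of Corollary 2. The inequality $\rho^*\le\Delta$ is also tight, as the second row of Table 1 shows when $\beta\to1$.

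## 5. Value of Moment and Shape Information

The minimax regret measures what full knowledge of the distribution is worth for ordering. A different measure of ignorance is the largest disagreement about expected sales,

$$d\doteq\sup_t\ \sup_{F,G\in\mathcal D}\ \big\{E_G[\min\{t,D\}]-E_F[\min\{t,D\}]\big\}.$$

**COROLLARY 3.** *Under Chebyshev information, $(3-2\sqrt2)\,d\le\sup_{\beta\in(0,1)}\rho^*\le d$.*

A set of such moments therefore supports good orders at all margins if and only if it supports good sales forecasts at all stock levels.

Other kinds of information do not tie ordering to forecasting in this way. Table 1 is computed from the closed forms of Perakis and Roels (2008). Only its second row is Chebyshev information, and only that row is bounded. The first row shows that we cannot drop the assumption of a known mean.

**Table 1.** The ratio $\Delta/\rho^*$ for nonnegative demand with no goodwill cost.

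| Information | $\Delta/\rho^*$ | Supremum over $\beta$ |
|---|---|---|
| Range | $1/\beta$ | $\infty$ |
| Mean | $4(1-\beta)$ if $\beta\le1/2$; $1/\beta$ otherwise | $4$ |
| Mean, symmetry | $1/\lvert 2\beta-1\rvert$ | $\infty$ |
| Mean, symmetry, unimodality | $\max\{\beta,1-\beta\}/\big(1-2\sqrt{\beta(1-\beta)}\big)$ | $\infty$ |

We now show that no fixed number of power moments restores a bound under shape information.

**Symmetry.** Symmetry identifies the best order at $\beta=1/2$. At nearby margins, the maximin order stays away from it.

**THEOREM 3.** *Let $n\ge1$. Let $\mathcal D$ consist of the distributions on $[0,2\mu]$ that are symmetric about $\mu$ and share their first $n$ power moments with a given symmetric density. Then $\rho^*\le\mu|\beta-1/2|$. On the other hand, there is $\gamma>0$ such that every maximin order satisfies $\Delta\ge\rho(y^\circ)\ge\gamma$ for all $\beta\ne1/2$ sufficiently close to $1/2$.*

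**Unimodality.** Unimodality can make the regret quadratically smaller than the profit range, at any margin.

**THEOREM 4.** *Let $n\ge1$ and $\beta\in(0,1)$. There is $\gamma>0$ with the following property. For every $\epsilon\in(0,1)$, the first $n$ power moments can be chosen so that the set of unimodal distributions on $[0,1]$ with mode zero and these moments satisfies*

$$\rho^*\le\epsilon^2/8\qquad\text{and}\qquad\Delta\ge\gamma\epsilon-\epsilon^2/8.$$

**One More Sign Change.** The number $n-2$ in Definition 1 cannot be replaced by $n-1$. Take $\Omega=[0,2]$, $\mu=1$, $\beta=1/2$, and, for $\epsilon\in(0,1)$,

$$u_2(x)=\max\{-\epsilon,\min\{x-1,\epsilon\}\},\qquad q_2=0.$$

Then $u_2''$ has one sign change. The constraint says that $F$ averages $1/2$ over $[1-\epsilon,1+\epsilon]$, so this interval contains a median and $\rho(1)\le\epsilon/2$. The unit mass at $1$ and the distribution with equal masses at $0$ and $2$ are both admissible. Their optimal profits are $1/2$ and $0$, so $\Delta/\rho^*\ge1/\epsilon$.

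## 6. Conclusions

For an uncapacitated newsvendor with Chebyshev information, the maximum regret and the profit range agree up to the factor $3+2\sqrt2$. Moving from the maximin criterion to the minimax regret criterion can therefore reduce the maximum regret by at most this factor. With symmetry, the reduction can be arbitrarily large. This supports the view of Perakis and Roels (2008) that a particular strength of the regret criterion is its use of qualitative information.

Three questions remain open. First, our constant is sharp over the whole class, but we have not determined the best constant for a fixed number $n\ge2$ of power moments. Second, a bound may hold for particular sets outside Definition 1, such as variance together with mean absolute deviation. Third, Theorem 4 concerns the relative regret only, and it leaves open whether the maximin order keeps a regret guarantee under unimodality without symmetry.

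## Appendix. Proofs

### A.1. Classical Results

The *degree* of a finitely supported distribution on $[A,B]$ counts two for each atom in $(A,B)$ and one for each atom at $A$ or $B$. We use the following facts.

**(F1)** Given a distribution on $\Omega$ and finitely many integrable functions, some finitely supported distribution on $\Omega$ gives these functions the same expectations (Richter 1957).

**(F2)** Let $u_0=1,u_1,\dots,u_n$ be continuous on $[A,B]$, and suppose that no nontrivial linear combination has more than $n$ zeros there. If two different distributions on $[A,B]$ have the same moments, then for every $x\in(A,B)$, some distribution with these moments has an atom at $x$ and degree at most $n+2$ (Karlin and Studden 1966, Chapter II, Theorems 2.1 and 3.1).

**(F3)** If a nonzero finite signed measure with bounded support has at most $k$ sign changes, then its convolution with a normal density has at most $k$ real zeros, counted with multiplicity. This is the Descartes–Laguerre rule of signs applied to the normal kernel (Karlin 1968).

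**(F4)** Suppose that a vector of $k$ power moments is interior to the set of feasible vectors on $[A,B]$, and let $f$ be continuous. Then the maximum of $E[f]$ given these moments equals $E[P]$ for some polynomial $P$ of degree at most $k$ with $P\ge f$ on $[A,B]$ (Karlin and Studden 1966, Chapter XII).

### A.2. Proof of Proposition 1

Call the information *strict* if $\Omega=[A,B]$, the functions $u_2,\dots,u_n$ are smooth on $\mathbb R$, and every nontrivial combination of their second derivatives has at most $n-2$ real zeros, counted with multiplicity. By Rolle's theorem, (F2) applies to strict information.

**LEMMA 2.** *Under strict information, let $\nu,F\in\mathcal D$, where $\nu$ has degree at most $n+2$. Then (a) $\Phi_\nu\le\Phi_F$ at every atom of $\nu$, and (b) $\Phi_\nu\ge\Phi_F$ somewhere in each closed interval between consecutive atoms of $\nu$.*

**PROOF.** Put $e=\Phi_\nu-\Phi_F$. The means agree, so $e(A)=e(B)=0$. Taylor's formula gives

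$$u_i(x)=u_i(B)+u_i'(B)(x-B)+\int_A^B(t-x)^+u_i''(t)\,dt.$$

Integrating against $\nu-F$ yields

$$\int_A^B u_i''(t)\,e(t)\,dt=0,\qquad i=2,\dots,n.\tag{A1}$$

Up to the first atom of $\nu$, we have $\Phi_\nu=0$. From the last atom on, we have $\Phi_\nu(t)=t-\mu$. Thus $e\le0$ on both closed ranges, which settles the case of a single atom.

Otherwise, call the closed interval between two consecutive atoms a *gap*. For a gap $J$, let $k_J$ be the number of its endpoints that lie in $(A,B)$. Then

$$\sum_Jk_J=\deg\nu-2\le n.$$

On a gap, $\Phi_\nu$ is affine and $e$ is concave. Hence, the set $S=\{e>0\}$ meets $J$ in an interval $S_J$, possibly empty. If $A$ or $B$ is an endpoint of $J$ and $S_J$ is nonempty, then concavity and $e(A)=e(B)=0$ make that point an endpoint of $S_J$. Therefore, $S_J$ has at most $k_J$ endpoints in $(A,B)$.

If (a) fails at an atom $x$, then $x$ is an endpoint of two of the intervals $S_J$ but is interior to $S$. If (b) fails on a gap $J$, then $k_J=2$ and $S_J$ is empty. In either case, $e\not\equiv0$, and the closure of $S$ is a finite union of intervals with at most $n-2$ boundary points in $(A,B)$.

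For $n=1$, this count is already a contradiction. For $n\ge2$, add points outside $[A,B]$ to these boundary points until there are exactly $n-2$ distinct points. Some nontrivial combination $v$ of the $n-1$ functions $u_i''$ vanishes at all of them. By strictness, these zeros are simple and $v$ has no others. After changing the sign of $v$ if necessary, we have $ve\ge0$ on $[A,B]$. Then (A1) forces $e\equiv0$, a contradiction. $\square$

We now prove the proposition. Because $\Lambda\le\Phi_F$ on $\mathbb R$, we have $\theta\in[0,1]$.

*Step 1: Strict information.* Since $\Phi_F(x)>\Phi_G(x)$, we have $F\ne G$ and $x\in(A,B)$. By (F2), some $\nu\in\mathcal D$ of degree at most $n+2$ has an atom at $x$. Lemma 2(a), applied to $\nu$ and $G$, gives

$$\Phi_\nu(x)\le\Phi_G(x)<\Lambda(x).$$

Suppose that $\nu(x-)>\theta$. Then $\nu$ has an atom to the left of $x$. On the gap that ends at $x$, the function $\Phi_\nu-\Lambda$ is increasing, and hence negative. Thus $\Phi_\nu<\Lambda\le\Phi_F$ on the whole gap, contradicting Lemma 2(b).

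If $\nu(x)<\theta$, then $\nu$ has an atom to the right of $x$. The function $\Phi_\nu-\Lambda$ is decreasing on the gap that starts at $x$, which gives the same contradiction. We may therefore take $H=\nu$.

*Step 2: General information.* By linear independence, there are points $s_0,\dots,s_n\in\Omega$ at which the matrix $[u_i(s_j)]$ is nonsingular. Choose $[A,B]\subset\Omega$ containing these points and the supports of $F$ and $G$.

Extend each $u_i$ from $[A,B]$ to $\mathbb R$ by its representation in §2.4. Let $u_i^\epsilon$ be the convolution of this extension with the centered normal density of variance $\epsilon$. Then $u_0$ and $u_1$ are unchanged, and $u_i^\epsilon\to u_i$ uniformly on $[A,B]$ as $\epsilon\to0$. Every nontrivial combination of the measures $u_i''$, $i\ge2$, restricted to $(A,B)$, is nonzero and has at most $n-2$ sign changes. By (F3), the functions $u_i^\epsilon$ define strict information on $[A,B]$.

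For small $\epsilon$, there is a unique signed measure $\eta_\epsilon$ on $\{s_0,\dots,s_n\}$ such that

$$\int u_i^\epsilon\,d\eta_\epsilon=\int u_i^\epsilon\,d(F-G),\qquad i=0,\dots,n.$$

The right-hand sides tend to zero, and the one for $i=0$ equals zero. Hence, the positive and negative parts $\eta_\epsilon^\pm$ have a common mass $\kappa_\epsilon\to0$. The distributions

$$F_\epsilon=\frac{F+\eta_\epsilon^-}{1+\kappa_\epsilon},\qquad G_\epsilon=\frac{G+\eta_\epsilon^+}{1+\kappa_\epsilon}$$

have the same moments with respect to the $u_i^\epsilon$. Moreover, $\Phi_{F_\epsilon}\to\Phi_F$ and $\Phi_{G_\epsilon}\to\Phi_G$ uniformly on $\mathbb R$.

For small $\epsilon$, Step 1 applies to $F_\epsilon$, $G_\epsilon$, and the line $\Lambda-\|\Phi_{F_\epsilon}-\Phi_F\|_\infty$. It gives a distribution $H_\epsilon$ on $[A,B]$ with the same smoothed moments as $F_\epsilon$ and with $H_\epsilon(x-)\le\theta\le H_\epsilon(x)$. Let $H$ be a weak subsequential limit as $\epsilon\to0$. The uniform convergence of the $u_i^\epsilon$ gives $H\in\mathcal D$, and the portmanteau theorem gives $H(x-)\le\theta\le H(x)$. $\square$

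### A.3. Proof of Lemma 1

Write $N=m(1-p)(1-b)+(1-m)pb$. By continuity, we may assume that $p,b\in(0,1)$. Consider the four inequalities

$$p\ge mb,\qquad b\ge mp,\qquad 1-p\ge(1-m)(1-b),\qquad 1-b\ge(1-m)(1-p).\tag{A2}$$

*Case 1: All four hold.* Put

$$c=\sqrt m,\qquad s=\sqrt{1-m},\qquad X=\sqrt{pb},\qquad Y=\sqrt{(1-p)(1-b)}.$$

Then $N=c^2Y^2+s^2X^2$, and $X+Y\le1$ by the Cauchy–Schwarz inequality.

By (A2), the point $(z,w)=(\sqrt{mp/b},\sqrt{mb/p})$ lies on the first arc, and it gives $R\ge(c-X)^2$. The corresponding point on the second arc gives $R\ge(s-Y)^2$. With $r=\sqrt R$, we obtain

$$r\ge r_0\doteq\frac{c+s-1}2>0,\qquad Y\le1-c+r,\qquad X\le1-s+r.$$

Consequently,

$$\frac NR\le c^2\Big(1+\frac{1-c}{r_0}\Big)^2+s^2\Big(1+\frac{1-s}{r_0}\Big)^2=\frac{c^2(s-r_0)^2+s^2(c-r_0)^2}{r_0^2}.$$

We have $c^2+s^2=1$, $c+s=1+2r_0$, and $cs=2r_0(1+r_0)$. The last numerator therefore equals

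$$2c^2s^2-2r_0\,cs\,(c+s)+r_0^2=r_0^2\,(5+4r_0).$$

Hence, $N/R\le 3+2(c+s)\le3+2\sqrt2$.

*Case 2: One of the four fails.* Both $N$ and $R$ are unchanged when $p$ and $b$ are exchanged, and when $(m,p,b)$ is replaced by $(1-m,1-p,1-b)$. We may therefore assume that $p<mb$.

Put $\tau=1-b$ and $Q=p(1-m)$. Then $N=\tau(m-p)+Q$ and $Q\le bm(1-m)$. The point $(z,w)=(m,1)$ gives $R\ge\tau(m-p)\ge m\tau^2$. Thus

$$N\le R+Q,\qquad \frac QR\le\frac{b(1-m)}{\tau^2}.\tag{A3}$$

Suppose first that $(1-m)b>2\tau m$. Then $b-m=(1-m)b-\tau m>(1-m)b/2$, and the point $(0,m)$ gives $R\ge p(b-m)\ge bQ/2$. If $b\ge1/2$, this yields $Q\le4R$. If $b<1/2$, then (A3) yields $Q\le2R$. In both cases, $N\le5R$.

Suppose instead that $(1-m)b\le2\tau m$. The point

$$z=m-\frac{(1-m)b}{2\tau},\qquad w=1-\frac{2\tau}{1+\tau}$$

lies on the second arc, and it gives $R\ge(p-z)\tau b/(1+\tau)$. Together with $R\ge\tau(m-p)$, this implies

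$$\frac{(1-m)b}{2\tau}=m-z\le R\Big(\frac1\tau+\frac{1+\tau}{\tau b}\Big)=\frac{2R}{\tau b}.$$

Hence, $R\ge(1-m)b^2/4$ and $Q/R\le4m/b$. Combining this with (A3), we get

$$\frac QR\Big(\frac b4+\frac{\tau^2}b\Big)\le m+(1-m)=1.$$

The factor in parentheses equals $5b/4+1/b-2$, which is at least $\sqrt5-2$. Therefore, $Q\le(2+\sqrt5)R$, and $N\le(3+\sqrt5)R\le(3+2\sqrt2)R$. $\square$

### A.4. Proof of Theorem 1

Only the second inequality needs proof. Fix $y$. By (F1), it suffices to bound $\Pi_G(z)-\Pi_F(y)$ for finitely supported $F,G\in\mathcal D$. We may also replace $z$ by an order $a$ that is optimal for $G$. For $H\in\mathcal D$, define the convex function

$$C_H(t)=\Pi_G(a)-\Pi_H(t).$$

Then $C_G\ge0$, $C_G(a)=0$, and $C_G(y)\le\rho(y)$. We must show that $N\doteq C_F(y)$ is at most $(3+2\sqrt2)\rho(y)$, so we may assume that $N>C_G(y)$.

Call an affine function *admissible* if it lies below a convex combination of $C_F$ and $C_G$. The difference $C_H-\Phi_H$ is the same affine function for all $H$, with slope $-(1-\beta)$, and mixtures of $F$ and $G$ belong to $\mathcal D$. Proposition 1 and (3) therefore give

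$$\rho(y)\ge\Lambda(y)-\Lambda(x)\quad\text{whenever $\Lambda$ is admissible and }\Lambda(x)>C_G(x).\tag{A4}$$

Let $L$ be a supporting line of $C_F$ at $y$. It is admissible, and $L(y)=N$. The set $\{L>C_G\}$ is an open interval $(t_0,t_1)$ containing $y$. It is bounded, because $C_G=C_F\ge L$ outside the convex hull of the two supports. At $t_0$ and $t_1$, we have $L=C_G\ge0$.

*Case 1: $a\notin(t_0,t_1)$.* Suppose that $a\le t_0$; the other side is symmetric. Since $C_G$ is nondecreasing to the right of $a$, we have $L(t_0)=C_G(t_0)\le C_G(y)\le\rho(y)$. Taking $\Lambda=L$ and $x\downarrow t_0$ in (A4) gives $\rho(y)\ge N-L(t_0)$. Hence, $N\le2\rho(y)$.

*Case 2: $a\in(t_0,t_1)$.* Rescale the horizontal axis so that $t_0$, $t_1$, $a$, and $y$ become $0$, $1$, $m$, and $p$. This does not affect (A4). Since $L(0)$ and $L(1)$ are nonnegative and not both zero, we can write

$$L(0)=Wm(1-b),\qquad L(1)=W(1-m)b,$$

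with $W>0$ and $b\in[0,1]$. The slope of $L$ is $W(b-m)$, and

$$N=L(p)=W\,[\,m(1-p)(1-b)+(1-m)pb\,].\tag{A5}$$

Let $T$ be the piecewise linear function on $[0,1]$ that interpolates $C_G$ at $0$, $m$, and $1$. Its two slopes are $-W(1-b)$ and $Wb$, and $C_G\le T$ by convexity.

Take $z\in(m,1]$ and $w=m/z$. The line $\Lambda$ through $(0,T(0))$ and $(z,T(z))$ has slope $W(b-w)$. This slope lies between $-W(1-b)$ and the slope of $L$. A supporting line of $C_G$ at $0$ has slope at most $-W(1-b)$, and it passes through $(0,T(0))$, as $L$ does. Thus $\Lambda$ is a convex combination of that supporting line and $L$, and it is admissible.

Because $T$ has a kink at $m$, we have $\Lambda>T\ge C_G$ on $(0,z)$. Letting $x\uparrow z$ in (A4) gives

$$\rho(y)\ge W(z-p)(w-b).\tag{A6}$$

Next, take $z\in[0,m)$ and define $w$ by $(1-z)(1-w)=1-m$. The line $\Lambda$ through $(z,T(z))$ and $(1,T(1))$ again has slope $W(b-w)$. This slope lies between the slope of $L$ and $Wb$. Hence, $\Lambda$ is a convex combination of $L$ and a supporting line of $C_G$ at $1$, and it is admissible. It exceeds $C_G$ on $(z,1)$, so letting $x\downarrow z$ gives (A6) again.

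By continuity, (A6) also holds at the end $z=m$ of each arc. Therefore, $\rho(y)\ge WR$, with $R$ as in Lemma 1. That lemma and (A5) give $N\le(3+2\sqrt2)\rho(y)$. $\square$

### A.5. Proofs of the Corollaries

Corollary 1 follows by taking infima over $y$ in Theorem 1, because $(3+2\sqrt2)^{-1}=3-2\sqrt2$.

For Corollary 2, we may assume that $\Delta<\infty$, since otherwise $\rho^*=\infty$. Let $V$ be the maximin profit, so that $V+\Delta$ is the maximax profit. The optimal Hurwicz value is at least $V$. A Hurwicz order $y$ therefore satisfies

$$\alpha(V+\Delta)+(1-\alpha)\big(V+\Delta-\Delta(y)\big)\ge V.$$

Hence, $\rho(y)\le\Delta(y)\le\Delta/(1-\alpha)$, and Corollary 1 completes the proof.

For Corollary 3, it suffices to show that $\sup_\beta\Delta=d$. For all $G\in\mathcal D$ and all $z$, the worst-case profit of $z$ is at least $\Pi_G(z)-d$. Thus $\Delta\le d$.

Conversely, suppose that $\Phi_F(t)>\Phi_G(t)$. Then $\Phi_F(t)>\max\{0,t-\mu\}$, so $0<F(t)<1$. For $\beta=1-F(t)$, the order $t$ is optimal under $F$, and the maximin profit is at most $\Pi_F(t)$. Hence, $\Delta\ge\Pi_G(t)-\Pi_F(t)=\Phi_F(t)-\Phi_G(t)$. $\square$

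### A.6. Proof of Theorem 2

Orders outside $[0,1]$ are strictly dominated. For $x,y\in[0,1]$, we have $\min\{x,y\}\ge xy$, with equality when $x\in\{0,1\}$. The worst-case profit of $y$ is therefore $(1/2-\beta)y$. The maximax profit is $(1-\beta)/2$, attained by deterministic demand. For $\beta\ge1/2$, it follows that $\Delta=\rho(0)=(1-\beta)/2$. For $\beta>1/2$, zero is the unique maximin order.

Let $\beta=1/2$ and $z\in[1/2,1]$. Since $\min\{x,z\}-\min\{x,1/2\}\le(z-1/2)x/z$ on $[0,1]$,

$$\Pi_F(z)-\Pi_F(1/2)\le\Big(z-\frac12\Big)\Big(\frac1{2z}-\frac12\Big)=\frac12\Big(\frac32-z-\frac1{2z}\Big)\le\frac{3-2\sqrt2}4.$$

The reflection $x\mapsto1-x$ gives the same bound for $z\le1/2$. Thus $\rho^*\le(3-2\sqrt2)/4$, and Corollary 1 gives equality.

For $\beta>1/2$, the same calculation gives $\rho^*\le\rho(1/2)\le(3-2\sqrt2)/4+(\beta-1/2)/2$. Together with Corollary 2, this proves the limit. $\square$

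### A.7. Proof of Theorem 3

Put $Z=D-\mu$ and $\xi=y-\mu$. By symmetry, $E_F|Z-\xi|=E_F[\max\{|Z|,|\xi|\}]$, so

$$\Pi_F(y)=(1-\beta)\mu+\Big(\frac12-\beta\Big)\xi-\frac12E_F[\max\{|Z|,|\xi|\}].\tag{A7}$$

Optimal orders satisfy $|\xi|\le\mu$, and hence $\rho^*\le\rho(\mu)\le\mu|\beta-1/2|$.

The information fixes the first $\lfloor n/2\rfloor$ moments of $Z^2$ on $[0,\mu^2]$. This moment vector comes from a density, so it is interior to the feasible set. By (F4), there is a polynomial $P$ with $P(z^2)\ge|z|$ on $[-\mu,\mu]$ such that, for every $F\in\mathcal D$,

$$E_F[P(Z^2)]=\sup_{G\in\mathcal D}E_G|Z|.$$

When $n=1$, take $P\equiv\mu$. We have $P(0)>0$, because otherwise $P(z^2)=O(z^2)$ could not dominate $|z|$ near zero. Hence, $\delta\doteq\min_{|z|\le\mu}P(z^2)>0$.

For $|\xi|\le\delta$, we have $|Z|\le\max\{|Z|,|\xi|\}\le P(Z^2)$. The supremum over $\mathcal D$ of the expectation in (A7) is therefore constant on this interval. The worst-case profit is concave and has slope $1/2-\beta$ there. For $\beta\ne1/2$, every maximin order thus satisfies $|y^\circ-\mu|\ge\delta$.

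Because the moment vector is interior, it is a mixture of the moment vector of $Z=0$, with some weight $\omega>0$, and another feasible vector. Hence, some $F_0\in\mathcal D$ has mass at least $\omega$ at $\mu$. For $0<|\beta-1/2|\le\omega/4$, (A7) gives

$$\rho(y^\circ)\ge\Pi_{F_0}(\mu)-\Pi_{F_0}(y^\circ)\ge\Big(\frac\omega2-\Big|\beta-\frac12\Big|\Big)|y^\circ-\mu|\ge\frac{\omega\delta}4.$$

Finally, $\Delta=\Delta(y^\circ)\ge\rho(y^\circ)$. $\square$

### A.8. Proof of Theorem 4

Put $\tau=1-\beta$, and let $U$ be uniform on $[0,1]$. The function $\psi(x)=E[(\tau-Ux)^+]$ equals $\tau-x/2$ for $x\le\tau$ and $\tau^2/(2x)$ for $x\ge\tau$. It is continuous on $[0,1]$ and is not a polynomial there. Let $f$ be a positive multiple of its component orthogonal in $L^2[0,1]$ to the polynomials of degree at most $n$, scaled so that $|f|\le1$. Then $\gamma\doteq2\int_0^1f\psi\,dx>0$.

Let $X_\pm$ be independent of $U$. With probability $1-\epsilon$, let it equal one, and otherwise let it be drawn from the density $1\pm f$. The distributions $F_\pm$ of $UX_\pm$ are unimodal with mode zero. They share their first $n$ moments, and their mean is $1/2-\epsilon/4$. Let $\mathcal D$ be defined by these moments and this shape.

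Every $F\in\mathcal D$ is concave on $[0,1]$. The function $F(t)-t$ is thus concave and nonnegative there, with integral $\epsilon/4$. It follows that $0\le F(t)-t\le\epsilon/2$. Some optimal order $z$ therefore lies in $[\tau-\epsilon/2,\tau]$, and

$$\Pi_F(z)-\Pi_F(\tau)=\int_z^\tau(F(t)-\tau)\,dt\le\int_{\tau-\epsilon/2}^{\tau}\Big(t+\frac\epsilon2-\tau\Big)dt=\frac{\epsilon^2}8.$$

Hence, $\rho^*\le\epsilon^2/8$, and the maximin profit is at most $\Pi_{F_+}(\tau)+\epsilon^2/8$. The maximax profit is at least $\Pi_{F_-}(\tau)=\Pi_{F_+}(\tau)+\gamma\epsilon$. Subtracting gives the bound on $\Delta$. $\square$
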